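\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\env}{\mathcal E}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robust Optimality of the Tullock Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A designer must award a unit prize to one of $n$ contestants with linear effort costs, and does not know what they know about these costs.
If the marginal costs have expected sum $s$, the Tullock lottery raises an expected aggregate effort of at least $(n-1)/s$ in every equilibrium of every common-prior environment.
No contest success function (CSF) guarantees more, even if it is tailored to $s$ and contestants know their own costs.
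If they may be uncertain of their own costs, no mechanism with voluntary participation guarantees more.
When costs are i.i.d.\ from a known nondegenerate distribution and information is arbitrary, the lottery is optimal among CSFs up to an error exponentially small in $n$.
It is exactly optimal for exponential costs and, for large $n$, for every distribution with at least polynomial mass near zero.
With two contestants, the lottery is the only CSF, apart from its value at zero efforts, that meets the bound in a pure equilibrium at every commonly known cost pair.
Uniqueness extends to any number of entries if one person may control all entries but one.
\end{abstract}

\noindent\textbf{Keywords:} contest success function; Tullock lottery; optimally derived foundation; informational robustness

\noindent\textbf{JEL classification codes:} C72; D72; D82

\section{Introduction}\label{sec:introduction}

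Since Tullock (1980), the standard contest success function (CSF) has been the lottery, under which winning probabilities are proportional to efforts.
The family to which it belongs has axiomatic foundations (Skaperdas, 1996; Clark and Riis, 1998).
An optimally derived foundation, in the sense of Jia et al.\ (2013), would explain why a designer who wants effort chooses it.
The difficulty is that a designer who is free to choose any CSF seems to have better options.

Kawamori (2020) makes this difficulty precise.
When $n$ contestants have a common value $v$, the lottery raises $(n-1)v/n$, while he exhibits a CSF that raises $v$ in every pure equilibrium and does not depend on $v$.
He also proves that no single CSF extracts the highest value at all tuples of private values, and he leaves open what an uninformed designer should then do.
Even his uninformed designer, however, is sure that the contestants know every value.

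This paper removes that certainty and keeps the choice of CSF unrestricted.
The prize is worth one, and each contestant has a constant marginal cost of effort.
If he knows this cost, it is the reciprocal of his value.
An \emph{environment} is a common prior over the costs and the contestants' signals.
A CSF \emph{guarantees} an amount on a class of environments if, in each of them, equilibria exist and all yield at least that expected aggregate effort.

We obtain four sets of results.
First, suppose that the prize must be awarded and the designer knows only the expected sum $s$ of the marginal costs.
The lottery guarantees $(n-1)/s$.
We construct one environment, in which contestants know their own costs, where no equilibrium of any CSF yields more.
The lottery is therefore optimal, for every $n$ and for all $s$ at once.
If contestants may be uncertain of their own costs, it is optimal among all mechanisms with voluntary participation, including multi-stage contests and auctions.

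Second, suppose that the designer knows that costs are i.i.d.\ from a given nondegenerate distribution, but knows nothing about the signals.
The lottery is then optimal among CSFs up to an error exponentially small in $n$.
The error is zero for exponential costs.
It is also zero for large $n$ whenever the distribution has at least polynomial mass near zero.

Third, in Kawamori's model with two contestants, the lottery is the only CSF that always has a pure equilibrium meeting the bound, apart from the rule used when both efforts are zero.
The same is true with more entries if one person may control all entries but one.

Fourth, for a designer who knows only the average expected cost, the right to withhold the prize is worth exactly one additional contestant.

Earlier optimality results for Tullock's CSFs assume a well-informed designer.
Michaels (1988) optimized the exponent.
Dasgupta and Nti (1998) and Fu and Wu (2020) found linear technologies to be optimal within ratio-form contests with concave technologies.
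Outside that class an informed designer can do better (Franke et al., 2018; Kawamori, 2020).
Letina et al.\ (2023) allowed all CSFs and showed that, with known preferences and observable effort, a suitably tuned nested Tullock contest is optimal.
Polishchuk and Tonis (2013) derived familiar CSFs by mechanism design for particular technologies and type distributions.
Here the CSF is unrestricted, and the optimal one has no parameter to tune.

Other work evaluates contests under limited information.
Wasser (2013) compared three information regimes in a lottery contest and showed that, with equal mean costs, ignorance yields the least effort.
Our lower bound extends that comparison to all information structures.
Drugov and Ryvkin (2025) and Ryvkin and Wu (2026) chose prize schedules that are robust to unknown noise and to unknown cost functions, respectively, taking the ranking rule as given.

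The closest work in method is on informationally robust auctions (Bergemann et al., 2016; Brooks and Du, 2021a, 2021b, 2024).
We borrow from it the design criterion, the use of small upward deviations for lower bounds, and the use of small downward deviations for upper bounds.
Brooks and Du (2021a, 2021b) found optimal auctions that allocate in proportion to messages.
Their messages are not payments: a payment depends on the other bidders' messages and on what the seller knows about values.
In our problem the uncertain parameter multiplies the payment rather than the allocation, and the optimum is the all-pay lottery itself.

The main contributions are thus the upper bounds that match the lottery's guarantee, and the uniqueness result.
Together they give the lottery an optimally derived foundation that requires no assumption on the form of the CSF.

Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} summarizes them and notes their limits.
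The appendix contains the proofs.

\section{Model}\label{sec:model}

Let $N:=\{1,\dots,n\}$, $n\ge2$, be the set of contestants.
For $x\in\R_{\ge0}^n$, write $|x|:=\sum_i x_i$.
Let $\Delta:=\{p\in\R_{\ge0}^n : |p|=1\}$, and let $e_i$ be the $i$th unit vector.
A \emph{CSF} is any Borel map $f:\R_{\ge0}^n\to\Delta$.
The \emph{lottery} is the CSF $\ell$ given by $\ell_i(x)=x_i/|x|$ for $x\ne0$ and $\ell_i(0)=1/n$.
At effort tuple $x$, contestant $i$ with marginal cost $c_i$ has utility
\[
 f_i(x)-c_ix_i .
\]

An \emph{environment} is a joint distribution of costs $c\in\R_{>0}^n$, with finite means, and signals $t_1,\dots,t_n$ in standard Borel spaces.
Contestant $i$ observes $t_i$.
His strategy is a random variable $x_i=\beta_i(t_i,\omega_i)\ge0$, where $\beta_i$ is Borel and $\omega_i$ is uniform on $[0,1]$ and independent of everything else.
It is \emph{pure} if it does not depend on $\omega_i$.
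An \emph{equilibrium} is a strategy tuple in which each $x_i$ maximizes
$U_i(x):=\E[f_i(x)-c_ix_i]$ given $x_{-i}$.

An environment is \emph{private} if each $c_i$ is a function of $t_i$.
Multiplying utility by $v_i:=1/c_i$ then gives $f_i(x)v_i-x_i$ without changing best responses.
The games of Kawamori (2020) are the environments in which $c$ is constant.
In a non-private environment, it is the cost of effort, and not the prize, about which a contestant is uncertain.

For $s>0$, let $\env_s$ be the class of environments with $\E|c|=s$.
For a distribution function $H$ on $\R_{>0}$ with finite mean, let $\env_H$ be the class of environments in which $c_1,\dots,c_n$ are i.i.d.\ with law $H$.
Signals are unrestricted in both classes.

\begin{definition}
 A CSF \emph{guarantees} $G$ on a class of environments if, in each environment of the class, it has an equilibrium and all its equilibria satisfy $\E|x|\ge G$.
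 It is \emph{optimal} on the class if it guarantees some $G$ and no CSF guarantees more than $G$.
\end{definition}

\section{Results}\label{sec:results}

All upper bounds below hold in every equilibrium.
They therefore also apply to a designer who can select the equilibrium.

\subsection{Guarantee of the lottery}

The lottery's guarantee depends only on the expected sum of the costs.

\begin{proposition}\label{prop:guarantee}
 For every $s>0$, $\ell$ guarantees $(n-1)/s$ on $\env_s$.
 Moreover, each of its equilibria satisfies $\E[1/|x|]\le s/(n-1)$.
\end{proposition}

\subsection{Known-mean case}

The following environments are the least favorable ones for the designer.

\begin{definition}
 An environment is a \emph{simplex environment} with parameter $s$ if the signal tuple $t$ is uniformly distributed on $\Delta$ and, for every $i$,
 \[
  \E[c_i\mid t_i]=\frac{s(1-t_i)}{n-1}.
 \]
\end{definition}

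In such an environment $\E c_i=s/n$ for every $i$, so it belongs to $\env_s$.
Setting $c_i=s(1-t_i)/(n-1)$ gives a private simplex environment with bounded costs.
No CSF beats the lottery in a simplex environment, even if the designer knows that she faces it.

\begin{proposition}\label{prop:csf}
 In a simplex environment with parameter $s$, every equilibrium of every CSF satisfies $\E|x|\le(n-1)/s$.
 Hence, for every $s>0$, $\ell$ is optimal on $\env_s$ and on the class of private environments in $\env_s$.
\end{proposition}

\begin{remark}
 The lottery does not depend on $s$, so learning $s$ is of no use to the designer.
 Neither is learning that the contestants are ex ante identical.
 Since $f_i$ can be read as an expected share, splitting the prize does not help either.
\end{remark}

\begin{remark}
 Suppose that the designer maximizes the worst case of $\E\Phi(|x|)$, where $\Phi$ is increasing and concave and $y\mapsto\Phi(1/y)$ is convex.
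 By Jensen's inequality and Propositions \ref{prop:guarantee} and \ref{prop:csf}, the lottery is still optimal on $\env_s$.
 This covers constant relative risk aversion between $0$ and $2$.
\end{remark}

The signals in a simplex environment are so strongly correlated that any $n-1$ of them reveal the last.
Correlation usually helps a designer (Cr\'emer and McLean, 1988).
Here, if a contestant behaves as though his signal were slightly lower, the apparent signals no longer sum to one.
But their distribution is the same whoever deviated, and somebody must win, so the designer cannot punish all the suspects.
A similar obstacle arises in partnerships (Legros and Matthews, 1993).

We next allow procedures other than simultaneous contests.
A \emph{mechanism} consists of measurable action spaces $A_i$ and measurable maps $q:\prod_iA_i\to\Delta$ and $g:\prod_iA_i\to\R_{\ge0}^n$, which give winning probabilities and expected efforts.
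Utility is $q_i-c_ig_i$.
Participation is voluntary: each $i$ has an action that makes $g_i=0$ whatever the others do.
Equilibria and guarantees are defined as before.
Actions may be contingent plans, so mechanisms include sequential contests, elimination tournaments and auctions in which only the winner pays.

\begin{proposition}\label{prop:mechanism}
 For every $s>0$ and $\varepsilon>0$, there is a finite environment in $\env_s$ with $c_1=\dots=c_n$ in which every equilibrium of every mechanism has expected aggregate effort at most $(n-1)/s+\varepsilon$.
 Hence no mechanism guarantees more than $\ell$ on $\env_s$.
\end{proposition}

\begin{remark}
 The environments used here are not private, and their costs are not bounded uniformly in $\varepsilon$.
 On the class of private environments we claim optimality only among CSFs.
\end{remark}

Kawamori (2020) extracts a common value $1/c$ without observing it.
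Proposition \ref{prop:mechanism} shows that a common cost alone does not allow the designer to improve on the lottery's guarantee: she must also know something about the contestants' information.

\subsection{Known-distribution case}

One might suspect that the lottery is optimal only because the mean is a convenient statistic.
We now fix the entire distribution of costs and leave only the signals unknown.

\begin{proposition}\label{prop:prior}
 Let $H$ be a distribution function on $\R_{>0}$ with finite mean $\mu$, so that $\ell$ guarantees $\frac{n-1}{n\mu}$ on $\env_H$.
 \begin{enumerate}[(i)]
  \item If $H$ is exponential, or a mean-preserving spread of an exponential distribution, then $\ell$ is optimal on $\env_H$ for every $n\ge2$.
  \item If, for some $k>0$, $H(a)\ge a^k$ for all sufficiently small $a>0$, then $\ell$ is optimal on $\env_H$ for all sufficiently large $n$.
  \item If $H$ is nondegenerate, there is $\lambda\in(0,1)$ such that, for all sufficiently large $n$, no CSF guarantees more than $\frac{n-1}{n\mu}+\lambda^n$ on $\env_H$.
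 \end{enumerate}
\end{proposition}

\begin{remark}
 For (i) and (ii), the proof finds a simplex environment inside $\env_H$.
 In it, contestants have noisy information about their own costs.
 Part (ii) covers uniform distributions on $(0,2\mu)$ and all gamma, beta and Weibull distributions.
\end{remark}

If $H$ is degenerate at $\mu$, Kawamori's CSF raises $1/\mu$ in every pure equilibrium, which exceeds the lottery's effort by $1/(n\mu)$.
By part (iii), under any fixed amount of i.i.d.\ cost uncertainty, at most an exponentially small part of this gain can be guaranteed in large contests.

\subsection{Uniqueness}

For uniqueness it is enough to look at complete information and pure strategies.
For $i\in N$ and $a,b>0$, let $\Gamma_i^f(a,b)$ be the following two-player game.
The first player chooses $x_i$ and receives $f_i(x)-ax_i$.
The second chooses all the other entries $x_{-i}$ and receives $1-f_i(x)-b\sum_{j\ne i}x_j$.
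For $n=2$ this is Kawamori's game with values $1/a$ and $1/b$.
For $n\ge3$ it arises when the designer cannot verify that different entries belong to different people.
With two players, the bound of Proposition \ref{prop:guarantee} is $1/(a+b)$.

\begin{proposition}\label{prop:unique}
 For any map $f:\R_{\ge0}^n\to\Delta$, the following are equivalent.
 \begin{enumerate}[(i)]
  \item For all $i\in N$ and $a,b>0$, $\Gamma_i^f(a,b)$ has a pure Nash equilibrium with $|x|\ge1/(a+b)$.
  \item $f(x)=\ell(x)$ for all $x\ne0$.
 \end{enumerate}
\end{proposition}

\begin{remark}
 Continuity, monotonicity, anonymity and homogeneity of $f$ are not assumed.
 For $n=2$, condition (i) just asks that, for all values $v_1,v_2$, some pure equilibrium raise at least $v_1v_2/(v_1+v_2)$.
\end{remark}

\begin{remark}
 For $n\ge3$, the effort bound with separately owned entries does not single out the lottery.
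 Let $\psi\neq0$ be smooth, with compact support in $\R_{>0}^n$, and put
 \[
  w:=(\partial_2\psi-\partial_3\psi,\ \partial_3\psi-\partial_1\psi,\ \partial_1\psi-\partial_2\psi,\ 0,\dots,0).
 \]
 After scaling $\psi$ down, $\ell+w$ is a CSF.
 Since $\sum_iw_i=\sum_i\partial_iw_i=0$, we have $\sum_iw_i(x+\varepsilon e_i)=O(\varepsilon^2)$ uniformly in $x$.
 The proof of Proposition \ref{prop:guarantee} then gives $\E|x|\ge(n-1)/s$ in every equilibrium of $\ell+w$.
\end{remark}

Proportional rules have been characterized before by axioms against splitting and merging entries (e.g., Chen et al., 2019).
Proposition \ref{prop:unique} imposes only a requirement on equilibrium effort.

\subsection{Withholding the prize}

A \emph{withholding rule} is a Borel map $f:\R_{\ge0}^n\to\R_{\ge0}^n$ with $|f(x)|\le1$.
For $\mu>0$, define
\[
 f_i^\mu(x):=
 \begin{cases}
  x_i\,(2\mu-\mu^2|x|) & \text{if } |x|\le1/\mu,\\
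  x_i/|x| & \text{otherwise.}
 \end{cases}
\]
This is a lottery that is sometimes cancelled when aggregate effort is low.

\begin{proposition}\label{prop:withhold}
 The rule $f^\mu$ guarantees $\frac{n}{(n+1)\mu}$ on $\env_{n\mu}$.
 No withholding rule guarantees more, even on the private environments in $\env_{n\mu}$.
\end{proposition}

\begin{remark}
 This amount is the lottery's guarantee with $n+1$ contestants whose average expected cost is $\mu$.
 The comparison of Bulow and Klemperer (1996) thus holds here with equality.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Table \ref{tab:summary} collects the best guarantees, with $\mu$ denoting the average expected cost.
The lottery guarantees $\frac{n-1}{n\mu}$ in every row.

\begin{table}[htbp]
 \centering
 \renewcommand{\arraystretch}{1.4}
 \begin{tabular}{|l|l|l|}\hline
  Environments & Feasible rules & Best guarantee\\ \hline
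  $\env_{n\mu}$, or its private part & CSFs & $\frac{n-1}{n\mu}$\\
  $\env_{n\mu}$ & mechanisms & $\frac{n-1}{n\mu}$\\
  $\env_H$ as in Proposition \ref{prop:prior} (i), (ii) & CSFs & $\frac{n-1}{n\mu}$\\
  $\env_H$, $H$ nondegenerate, $n$ large & CSFs & at most $\frac{n-1}{n\mu}+\lambda^n$\\
  $\env_{n\mu}$, or its private part & withholding rules & $\frac{n}{(n+1)\mu}$\\ \hline
 \end{tabular}
 \caption{Best guarantees of expected aggregate effort}\label{tab:summary}
\end{table}

The lottery is not optimal if the designer knows the individual expected costs and they differ.
She can then set aside a contestant with the highest expected cost, let $\mu'<\mu$ be the average over the others, run $f^{\mu'}$ among them, and give him the prize whenever it is withheld.
The first part of Proposition \ref{prop:withhold}, whose proof also covers a single contestant, shows that this guarantees $\frac{n-1}{n\mu'}$.
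We have not determined the optimal CSF for that case.
Nonlinear costs, and a general known distribution with few contestants, also remain open.

\appendix
\section*{Appendix}

Existence in lottery contests is known for broad classes of information structures (e.g., Einy et al., 2015).
For completeness we prove the version that we need, using the function of Nikaido and Isoda (1955) and the following theorem of Fan (1953).
Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $K'$ be convex.
If $\Psi:K\times K'\to\R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_{K'}\Psi=\sup_{K'}\min_K\Psi$.

\begin{lemma}\label{lem:existence}
 Let $f$ be a withholding rule such that $|f|$ is continuous and concave.
 Suppose that each $f_i$ is nondecreasing in $x_i$ and, on $\{x_i>0\}$, is continuous, concave in $x_i$ and convex in $x_{-i}$.
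 Then $f$ has a pure equilibrium in every environment.
\end{lemma}

\begin{proof}
 Let $\gamma_i:=\E[c_i\mid t_i]$, which is positive and finite almost surely.
 Let $K_i$ be the set of pure strategies with $\gamma_ix_i\le1$.
 Identify $x_i$ with $\gamma_ix_i\in L^2$.
 Then $K:=\prod_iK_i$ is convex and weakly compact.
 Let $K_i'$ consist of the almost surely positive members of $K_i$, and let $K':=\prod_iK_i'$.
 Put
 \[
  \Psi(x,y):=\sum_iU_i(y_i,x_{-i})-\sum_iU_i(x),\qquad x\in K,\ y\in K'.
 \]
 By assumption, $\Psi$ is concave in $y$ and convex in $x$.
 It is norm continuous in $x$ by bounded convergence, and hence weakly lower semicontinuous.
 Since $\Psi(y,y)=0$, Fan's theorem gives $x^*\in K$ with $\Psi(x^*,\cdot)\le0$.
 Thus $\sum_iV_i\le\sum_iU_i(x^*)$, where $V_i:=\sup_{y_i\in K_i'}U_i(y_i,x^*_{-i})$.

 Any pure strategy $y_i$ is weakly improved by setting it to zero where $\gamma_iy_i>1$.
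 For $y_i\in K_i$ and $\delta\in(0,1)$, the strategy $\max\{y_i,\delta/\gamma_i\}$ lies in $K_i'$ and earns at most $\delta$ less.
 A mixed strategy earns an average of pure-strategy payoffs.
 Hence $V_i$ is the supremum over all strategies, and $V_i\ge U_i(x^*)$.
 It follows that $V_i=U_i(x^*)$ for every $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:guarantee}]
 Lemma \ref{lem:existence} gives existence.
 Let $x$ be an equilibrium and $\varepsilon>0$.
 Equilibrium payoffs are nonnegative, so expected costs are finite.
 Contestant $i$ does not gain by playing $x_i+\varepsilon$, so
 $\E[\ell_i(x+\varepsilon e_i)-\ell_i(x)]\le\varepsilon\,\E c_i$.
 At every effort tuple, including $0$,
 \[
  \sum_i\bigl(\ell_i(x+\varepsilon e_i)-\ell_i(x)\bigr)
  =\frac{|x|+n\varepsilon}{|x|+\varepsilon}-1
  =\frac{(n-1)\varepsilon}{|x|+\varepsilon}.
 \]
 Hence $\E[1/(|x|+\varepsilon)]\le s/(n-1)$.
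 Monotone convergence gives $\E[1/|x|]\le s/(n-1)$, and Jensen's inequality gives $\E|x|\ge(n-1)/s$.
\end{proof}

If $t$ is uniform on $\Delta$, each $t_i$ has density $\phi(u):=(n-1)(1-u)^{n-2}$ on $[0,1]$.

\begin{lemma}\label{lem:down}
 Suppose that $t$ is uniform on $\Delta$ and $\E[c_i\mid t_i]=\gamma(t_i)$ for every $i$.
 Let $w:=\gamma\phi$ on $[0,1]$ and $w:=0$ on $(1,\infty)$.
 Take any equilibrium of any CSF, and let $\bar x_i(u):=\E\beta_i(u,\omega_i)$.
 Then $\gamma\bar x_i\le1$ almost everywhere and, for every $\varepsilon\in(0,1)$,
 \begin{equation}\label{eq:down}
  \sum_i\int_0^1\bar x_i(u)\bigl(w(u)-w(u+\varepsilon)\bigr)\,du\le(n-1)\varepsilon .
 \end{equation}
\end{lemma}

\begin{proof}
 If $\gamma\bar x_i>1$ on a set of positive measure, contestant $i$ gains by exerting no effort on that set.
 This proves the first claim.
 The equilibrium payoffs sum to $1-\sum_i\int_0^1\bar x_iw$.

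 For $z\in[0,1]^n$, let
 \[
  p_i(z):=\E f_i\bigl(\beta_1(z_1,\omega_1),\dots,\beta_n(z_n,\omega_n)\bigr),
 \]
 so that $\sum_ip_i(z)=1$.
 Let contestant $i$ deviate to $\beta_i(t_i-\varepsilon,\omega_i)$ when $t_i\ge\varepsilon$ and to $0$ otherwise.
 His expected cost becomes $\int_0^1\bar x_i(u)w(u+\varepsilon)\,du$.
 The event $\{t_i\ge\varepsilon\}$ has probability $(1-\varepsilon)^{n-1}$.
 Conditional on it, $t-\varepsilon e_i$ is uniform on $(1-\varepsilon)\Delta$.
 So he wins with probability at least
 $(1-\varepsilon)^{n-1}\,\E p_i((1-\varepsilon)t)$.

 These $n$ lower bounds sum to $(1-\varepsilon)^{n-1}\ge1-(n-1)\varepsilon$.
 Adding the $n$ conditions that these deviations are unprofitable gives \eqref{eq:down}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:csf}]
 In a simplex environment, $w(u)=s(1-u)^{n-1}$ on $[0,1]$.
 Thus $w$ is nonincreasing and $-w'=s\phi$ on $(0,1)$.
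 Divide \eqref{eq:down} by $\varepsilon$ and let $\varepsilon\to0$.
 By Fatou's lemma,
 \[
  s\,\E|x|=s\sum_i\int_0^1\bar x_i\phi\le n-1 .
 \]
 Optimality follows from Proposition \ref{prop:guarantee} and the existence of a private simplex environment.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mechanism}]
 Fix an integer $k\ge1$ and $\delta>0$.
 Let $T:=\{t\in\mathbb Z_{\ge0}^n:|t|\le k\}$.
 Put $\rho_l:=\delta$ for $0\le l<k$, $\rho_k:=1$ and $\rho_{k+1}:=0$.
 Let $R_l:=\sum_{m=l}^{k+1}\rho_m$ and $Z:=\sum_{t\in T}\rho_{|t|}$.
 The signal tuple $t\in T$ has probability $\rho_{|t|}/Z$.
 At $t$, the common cost is $\kappa R_{|t|}/\rho_{|t|}$, where
 \[
  \kappa:=\frac{sZ}{n\sum_{t\in T}R_{|t|}} .
 \]
 This environment lies in $\env_s$.

 Take an equilibrium of any mechanism.
 Let $\bar q_i(t)$ and $\bar g_i(t)$ be contestant $i$'s expected winning probability and effort at $t$.
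 His payoff is
 \[
  \frac1Z\sum_{t\in T}\bigl(\rho_{|t|}\bar q_i(t)-\kappa R_{|t|}\bar g_i(t)\bigr).
 \]
 It is nonnegative because he can stay out, so every $\bar g_i(t)$ is finite.
 Suppose that he acts as type $t_i-1$ when $t_i\ge1$ and stays out when $t_i=0$.
 He then earns at least
 \[
  \frac1Z\sum_{t\in T}\bigl(\rho_{|t|+1}\bar q_i(t)-\kappa R_{|t|+1}\bar g_i(t)\bigr).
 \]
 Compare the two payoffs and sum over $i$.
 Since $R_l-R_{l+1}=\rho_l$ and $|\bar q(t)|=1$,
 \begin{equation}\label{eq:mechanism}
  \E|\bar g(t)|\le\frac1{\kappa Z}\sum_{t\in T}\bigl(\rho_{|t|}-\rho_{|t|+1}\bigr).
 \end{equation}

 The right-hand side does not depend on the mechanism.
 There are $M_l:=\binom{l+n-1}{n-1}$ tuples with $|t|=l$, and $T$ has $\binom{k+n}{n}=M_k(k+n)/n$ elements.
 As $\delta\to0$, we have $Z\to M_k$ and $\kappa\to s/(k+n)$, and the sum in \eqref{eq:mechanism} tends to $M_k-M_{k-1}=M_k(n-1)/(k+n-1)$.
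 The bound therefore tends to
 \[
  \frac{n-1}{s}\cdot\frac{k+n}{k+n-1}.
 \]
 Choose $k$ large and then $\delta$ small.
\end{proof}

We use the following form of the theorem of Strassen (1965).
Let $Y$ and $C$ be integrable with equal means.
Suppose that the law of $C$ is a mean-preserving spread of that of $Y$, that is,
\begin{equation}\label{eq:spread}
 \E(a-Y)^+\le\E(a-C)^+\qquad\text{for all } a\in\R .
\end{equation}
Then $Y$ and $C$ can be coupled so that $\E[C\mid Y]=Y$.

\begin{lemma}\label{lem:coupling}
 Let $H$ be nondegenerate with mean $1$.
 There are an integer $L\ge1$ and $d\in(0,1)$ such that the following holds for all large $n$.
 Let $B$ have the $\mathrm{Beta}(2,n-1)$ distribution, and let
 \[
  h(u):=\frac1{n-1}\Bigl(\sum_{l=1}^L(1-u)^l+(n+L+1)(1-u)^{L+1}\Bigr).
 \]
 Then $\E h(B)=1$.
 Moreover, let $\tilde h$ be a bounded Borel function such that $H$ is a mean-preserving spread of the law of $\tilde h(B)$.
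 Then $\env_H$ contains an environment in which $t$ is uniform on $\Delta$ and, for every $i$,
 \begin{equation}\label{eq:interim}
  \E[c_i\mid t_i=u]=\frac{n(1-u)}{n-1}+u\bigl(\tilde h(u)-h(u)\bigr)\ \ge\ \min\{\tilde h(u),1-d\}.
 \end{equation}
\end{lemma}

\begin{proof}
 Define $d$ so that the larger and the smaller of two independent draws from $H$ have means $1+d$ and $1-d$.
 Then $0<d<1$.
 Fix $L\ge2/d$.

 \emph{Construction.}
 Draw $t$ uniformly from $\Delta$.
 Select a leader $J$, with $\Pr(J=i\mid t)=t_i$.
 Split the other contestants into pairs uniformly at random, leaving one unmatched if $n-1$ is odd.
 A given non-leader is matched with a probability $\pi\in\{1,\frac{n-2}{n-1}\}$.
 Contestants observe neither $J$ nor the pairs.
 Given $J$, the tuple $t$ is Dirichlet, with parameter $2$ at $J$ and $1$ elsewhere.
 In particular, $t_J$ has the law of $B$.

 For $u,u'\ge0$ with $u+u'\le1$, let
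 \[
  \theta(u,u'):=\frac{\kappa}{d}\,(u'-u)(1-u-u')^L,
  \qquad
  \kappa:=\frac{(n+L-1)(n+L)}{\pi(n-1)^2}.
 \]
 For large $n$, $\kappa\le2$.
 Since $r(1-r)^L\le1/L$ on $[0,1]$, we then have $|\theta|\le1$.
 Given $t$, $J$ and the pairs, assign costs as follows, independently across the groups.
 \begin{itemize}
  \item The leader's cost is drawn given $t_J$ so that it has marginal law $H$ and conditional mean $\tilde h(t_J)$. Strassen's theorem makes this possible.
  \item An unmatched contestant receives an independent draw from $H$.
  \item A pair $\{i,j\}$ receives two independent draws from $H$. The larger goes to $i$ with probability $(1+\theta(t_i,t_j))/2$, and to $j$ otherwise. This is consistent because $\theta$ is antisymmetric.
 \end{itemize}

 \emph{The costs are i.i.d.}
 Condition on $J$, the pairs, the signals of the leader and of any unmatched contestant, and the unordered signals within each pair.
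 By symmetry of the Dirichlet law, the orders of the signals within the pairs are independent fair coin tosses.
 By antisymmetry of $\theta$, the larger draw then goes to either member with probability $1/2$, independently across pairs.
 Hence, given $J$, the non-leaders' costs are i.i.d.\ with law $H$ and independent of the leader's cost, which also has law $H$.

 \emph{Conditional means.}
 Given $t_i=u$, contestant $i$ is the leader with probability $u$.
 If instead he is matched with $j$, his mean cost given $t$ is $1+d\theta(u,t_j)\ge1-d$.
 In that case $t_j=(1-u)D$, where $D$ is $\mathrm{Beta}(1,n-1)$, and
 \[
  \E(1-D)^L=\frac{n-1}{n+L-1},\qquad
  \E\bigl[D(1-D)^L\bigr]=\frac{n-1}{(n+L-1)(n+L)} .
 \]
 Therefore
 \begin{align*}
  \E[c_i\mid t_i=u,\,J\ne i]
  &=1+\pi\kappa(1-u)^L\,\E\bigl[((1-u)D-u)(1-D)^L\bigr]\\
  &=1+\frac{(1-u)^L\bigl(1-(n+L+1)u\bigr)}{n-1}.
 \end{align*}
 Summing the geometric series in $h$ gives
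 \[
  uh(u)=\frac{1-u}{n-1}\Bigl(1-(1-u)^L\bigl(1-(n+L+1)u\bigr)\Bigr).
 \]
 Hence $uh(u)+(1-u)\,\E[c_i\mid t_i=u,J\ne i]=n(1-u)/(n-1)$, which yields the equality in \eqref{eq:interim}.
 The inequality holds because the mean cost is $\tilde h(u)$ for a leader and at least $1-d$ otherwise.

 Finally, take $\tilde h\equiv1$ and average \eqref{eq:interim} over $t_i$.
 This gives $\E[t_i(1-h(t_i))]=0$.
 Since $B$ has density $nu\phi(u)$, we obtain $\E h(B)=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
 By changing the unit of effort, assume that $\mu=1$.
 For (i) and (ii), by Propositions \ref{prop:guarantee} and \ref{prop:csf}, it is enough to find a simplex environment in $\env_H$.

 (i) For $i\ne j$, let $G_{ij}$ be independent gamma variables with shape $1/(n-1)$ and scale $1$.
 The row sums $R_i:=\sum_{j\ne i}G_{ij}$ are i.i.d.\ standard exponential.
 So are the column sums $c_j:=\sum_{i\ne j}G_{ij}$.
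 The tuple $t:=R/|R|$ is uniform on $\Delta$ and independent of $|R|$, whose mean is $n$.
 By symmetry, $\E[G_{ij}\mid R]=R_i/(n-1)$.
 Thus $\E[c_j\mid R]=|R|(1-t_j)/(n-1)$, and $\E[c_j\mid t_j]=n(1-t_j)/(n-1)$.
 For a mean-preserving spread, apply the coupling from Strassen's theorem to each $c_j$ independently.
 This leaves the conditional means unchanged.

 For (ii) and (iii), $H$ is nondegenerate, and we use Lemma \ref{lem:coupling}.
 The function $h$ is decreasing, and
 \[
  (1-u)^{L+1}\le h(u)\le h(0)=1+\frac{2L+2}{n-1}.
 \]
 The density of $B$ is at most $n\phi$, so
 \begin{equation}\label{eq:tail}
  \Pr\bigl(h(B)\le a\bigr)\le n\,a^{(n-1)/(L+1)}\qquad(0<a\le1).
 \end{equation}
 Let $C$ have law $H$.
 Put $\delta:=\E(1-C)^+\in(0,1)$ and $a_0:=1-3\delta/4$, and take $n$ so large that $h(0)-1\le\delta/4$.
 Then every $Y\le h(0)$ with mean $1$ satisfies \eqref{eq:spread} for $a\ge a_0$.
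 Indeed, for $a\ge h(0)$ the left-hand side is $a-1\le\E(a-C)^+$.
 For $a_0\le a\le h(0)$, it is at most $h(0)-1\le\delta/4\le\E(a-C)^+$.

 (ii) Let $Y:=h(B)\ge0$ and $0<a<a_0$.
 By the assumption on $H$, there is $\alpha>0$, independent of $a$ and $n$, such that
 $\E(a-C)^+\ge\frac a2H(\frac a2)\ge\alpha a^{k+1}$.
 By \eqref{eq:tail}, for large $n$,
 \[
  \E(a-Y)^+\le n\,a^{1+(n-1)/(L+1)}\le n\,a_0^{(n-1)/(L+1)-k}\,a^{k+1}\le\alpha a^{k+1}.
 \]
 So \eqref{eq:spread} holds for all $a$.
 Lemma \ref{lem:coupling} with $\tilde h=h$ gives a simplex environment.

 (iii) Let $b:=1-\delta/2$ and $\zeta:=\E(b-h(B))^+$.
 By \eqref{eq:tail}, $\zeta\le nb^{(n-1)/(L+1)}$, which is at most $\delta/4$ for large $n$.
 Put $\tilde h:=\max\{h,b\}-\zeta$.
 Then $Y:=\tilde h(B)$ has mean $1$ and lies in $[a_0,h(0)]$, so \eqref{eq:spread} holds for all $a$.
 Take the environment given by Lemma \ref{lem:coupling}.
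 Its conditional mean costs are at least $m:=\min\{a_0,1-d\}>0$.
 In the notation of Lemma \ref{lem:down}, $\bar x_i\le1/m$ almost everywhere, and on $[0,1]$
 \[
  w(u)=n(1-u)^{n-1}+r(u),\qquad
  r(u):=u\,(b-h(u))^+\phi(u)-\zeta u\phi(u).
 \]
 Extend $r$ by zero beyond $1$.

 We bound the total variation $V$ of $r$.
 The function $u\phi(u)$ is unimodal and at most $1$.
 The function $u(b-h(u))^+$ is nondecreasing, at most $1$, and zero for $u\le u_0:=1-b^{1/(L+1)}$, while $\phi$ is decreasing.
 Hence $V\le2\zeta+2\phi(u_0)$, which is exponentially small in $n$.

 Since $\int_0^1|r(u)-r(u+\varepsilon)|\,du\le\varepsilon V$, the contribution of $r$ to the left-hand side of \eqref{eq:down} is at least $-n\varepsilon V/m$.
 Applying Fatou's lemma to the remaining part, as in the proof of Proposition \ref{prop:csf}, gives
 \[
  \E|x|\le\frac{n-1}{n}+\frac Vm
 \]
 in every equilibrium of every CSF.
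\end{proof}

The next proof uses the known fact that a two-player contest is strategically zero-sum (Moulin and Vial, 1978; Hwang and Rey-Bellet, 2020).

\begin{proof}[Proof of Proposition \ref{prop:unique}]
 Suppose (ii).
 Let the first player exert $b/(a+b)^2$ and the second a total of $a/(a+b)^2$.
 Each payoff is concave in the player's own total effort, and the first-order conditions hold.
 This proves (i).

 Suppose (i), and fix $i$.
 For each $(a,b)$, choose an equilibrium as in (i).
 Let $\xi(a,b)$ and $\eta(a,b)$ be the two players' total efforts, and let $p(a,b)$ be the first player's winning probability.
 Put $W:=p-a\xi+b\eta$.
 Each player can exert no effort, so $p\ge a\xi$ and $1-p\ge b\eta$.
 Hence $0\le W\le1$.

 Take two cost pairs, and mark the quantities at $(a',b')$ with primes.
 Let $r$ be the first player's winning probability when he uses his action at $(a',b')$ against the second player's action at $(a,b)$.
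 The two equilibria imply
 \[
  p-a\xi\ge r-a\xi',\qquad 1-p'-b'\eta'\ge1-r-b'\eta .
 \]
 Adding these inequalities gives
 \begin{equation}\label{eq:saddle}
  W(a,b)-W(a',b')\ge(a'-a)\,\xi(a',b')+(b-b')\,\eta(a,b).
 \end{equation}

 Fix $0<a<a'<s$.
 Divide $[a,a']$ into $m$ equal steps, and add \eqref{eq:saddle} over consecutive cost pairs with sum $s$.
 Each of the $m-1$ interior points contributes $(\xi+\eta)(a'-a)/m$, and $\xi+\eta\ge1/s$.
 The endpoints contribute nonnegative terms.
 Letting $m\to\infty$,
 \[
  W(a,s-a)-W(a',s-a')\ge\frac{a'-a}{s}.
 \]
 Letting $a'\to s$ and using $W\ge0$ gives $W(a,s-a)\ge1-a/s$.
 Letting $a\to0$ and using $W\le1$ gives $W(a',s-a')\le1-a'/s$.
 Therefore $W(a,b)=b/(a+b)$ for all $a,b>0$.

 With $b'=b$, \eqref{eq:saddle} says that $-\xi$ is a subgradient of $W$ in $a$.
 With $a'=a$, it says that $\eta$ is a supergradient of $W$ in $b$.
 Since $W$ is differentiable,
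 \[
  \xi=\frac{b}{(a+b)^2},\qquad
  \eta=\frac{a}{(a+b)^2},\qquad
  p=W+a\xi-b\eta=\frac{\xi}{\xi+\eta}.
 \]
 Every $(\xi,\eta)\in\R_{>0}^2$ arises in this way, from $a=\eta/(\xi+\eta)^2$ and $b=\xi/(\xi+\eta)^2$.

 The second player can redistribute $\eta$ among her entries at no cost.
 Hence $f_i(x)\ge x_i/|x|$ whenever $0<x_i<|x|$.
 She can also exert no effort, so $1-f_i(\xi e_i)\le\eta/(\xi+\eta)$.
 Letting $\eta\to0$ gives $f_i(\xi e_i)=1$.
 Thus $f_i(x)\ge\ell_i(x)$ for every $x\ne0$, the case $x_i=0$ being trivial.
 This holds for every $i$, and both sides sum to one over $i$.
 So (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:withhold}]
 Write $f_i^\mu(x)=x_iP(|x|)$, where $P(y)=2\mu-\mu^2y$ for $y\le1/\mu$ and $P(y)=1/y$ otherwise.
 The function $P$ is convex and continuously differentiable, and $yP(y)$ is concave.
 The derivative $\partial_if_i^\mu$ equals $2\mu-\mu^2(|x|+x_i)$ in the first region and $(|x|-x_i)/|x|^2$ in the second.
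 It lies in $[0,2\mu]$ and is nonincreasing in $x_i$.
 So Lemma \ref{lem:existence} gives an equilibrium.

 In any equilibrium, the deviations $x_i+\varepsilon$ and bounded convergence give $\E\,\partial_if_i^\mu(x)\le\E c_i$.
 Moreover,
 \[
  \sum_i\partial_if_i^\mu(x)\ge2n\mu-(n+1)\mu^2|x| .
 \]
 This is an equality for $|x|\le1/\mu$.
 Beyond that point the left-hand side is $(n-1)/|x|$, whose slope in $|x|$ is at least $-(n-1)\mu^2$.
 Hence $n\mu\ge2n\mu-(n+1)\mu^2\,\E|x|$, which is the stated guarantee.

 For the upper bound, take the private simplex environment with $n+1$ contestants and parameter $(n+1)\mu$.
 Its first $n$ contestants form a private environment in $\env_{n\mu}$.
 Turn a withholding rule for them into a CSF for all $n+1$ by ignoring the last contestant's effort and giving him the prize whenever it is withheld.
 Any equilibrium of the withholding rule, together with zero effort by the last contestant, is an equilibrium of this CSF.
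 Proposition \ref{prop:csf} bounds its expected aggregate effort by $n/((n+1)\mu)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bergemann, D., B. Brooks and S. Morris (2016). Informationally robust optimal auction design. Cowles Foundation Discussion Paper 2065.
\item Brooks, B. and S. Du (2021a). Optimal auction design with common values: An informationally robust approach. \emph{Econometrica} 89, 1313--1360.
\item Brooks, B. and S. Du (2021b). Maxmin auction design with known expected values. Working paper.
\item Brooks, B. and S. Du (2024). On the structure of informationally robust optimal mechanisms. \emph{Econometrica} 92, 1391--1438.
\item Bulow, J. and P. Klemperer (1996). Auctions versus negotiations. \emph{American Economic Review} 86, 180--194.
\item Chen, X., C. Papadimitriou and T. Roughgarden (2019). An axiomatic approach to block rewards. \emph{Proceedings of the 1st ACM Conference on Advances in Financial Technologies}.
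\item Clark, D. J. and C. Riis (1998). Contest success functions: An extension. \emph{Economic Theory} 11, 201--204.
\item Cr\'emer, J. and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1247--1257.
\item Dasgupta, A. and K. O. Nti (1998). Designing an optimal contest. \emph{European Journal of Political Economy} 14, 587--603.
\item Drugov, M. and D. Ryvkin (2025). Robust tournaments. arXiv:2507.16348.
\item Einy, E., O. Haimanko, D. Moreno, A. Sela and B. Shitovitz (2015). Equilibrium existence in Tullock contests with incomplete information. \emph{Journal of Mathematical Economics} 61, 241--245.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Franke, J., W. Leininger and C. Wasser (2018). Optimal favoritism in all-pay auctions and lottery contests. \emph{European Economic Review} 104, 22--37.
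\item Fu, Q. and Z. Wu (2020). On the optimal design of biased contests. \emph{Theoretical Economics} 15, 1435--1470.
\item Hwang, S.-H. and L. Rey-Bellet (2020). Strategic decompositions of normal form games: Zero-sum games and potential games. \emph{Games and Economic Behavior} 122, 370--390.
\item Jia, H., S. Skaperdas and S. Vaidya (2013). Contest functions: Theoretical foundations and issues in estimation. \emph{International Journal of Industrial Organization} 31, 211--222.
\item Kawamori, T. (2020). Extractive contest design. arXiv preprint.
\item Legros, P. and S. A. Matthews (1993). Efficient and nearly-efficient partnerships. \emph{Review of Economic Studies} 60, 599--611.
\item Letina, I., S. Liu and N. Netzer (2023). Optimal contest design: Tuning the heat. \emph{Journal of Economic Theory} 213, 105616.
\item Michaels, R. (1988). The design of rent-seeking competitions. \emph{Public Choice} 56, 17--29.
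\item Moulin, H. and J.-P. Vial (1978). Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 201--221.
\item Nikaido, H. and K. Isoda (1955). Note on non-cooperative convex games. \emph{Pacific Journal of Mathematics} 5, 807--815.
\item Polishchuk, L. and A. Tonis (2013). Endogenous contest success functions: A mechanism design approach. \emph{Economic Theory} 52, 271--297.
\item Ryvkin, D. and Q. Wu (2026). Robust prizes in all-pay contests with loss aversion. arXiv:2611.07419.
\item Skaperdas, S. (1996). Contest success functions. \emph{Economic Theory} 7, 283--290.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Tullock, G. (1980). Efficient rent seeking. In J. M. Buchanan, R. D. Tollison and G. Tullock (eds.), \emph{Toward a Theory of the Rent-Seeking Society}, 97--112. Texas A\&M University Press.
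\item Wasser, C. (2013). Incomplete information in rent-seeking contests. \emph{Economic Theory} 53, 239--268.
\end{list}

\end{document}
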